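# An Elementary Consistency Proof for Prediction Error Identification Methods

Claude

*Autonomous unpublished manuscript*

ABSTRACT.

A short proof is given of the theorem of Ljung (1974) on strong consistency of prediction error estimates for general model structures, under general feedback and without ergodicity. Both the trace criterion and general matrix criteria are covered. Since the loss increases with the number of data, it need only be examined when this number is a perfect cube, and there one variance calculation suffices. No martingale convergence theorem, maximal inequality or law of large numbers is invoked.

TABLE OF CONTENTS.

1. Introduction
2. Systems, Models and Criteria
3. Consistency for Compact Model Sets
4. An Example
5. Conclusions
6. References

Appendix. Proofs

## 1. INTRODUCTION.

A prediction error method selects the model that would best have predicted the recorded outputs. If the model set contains the true system, one expects the selected models eventually to predict as the true system does. Under time varying or adaptive feedback the criterion need not converge, so this cannot be read off from an ergodic theorem.

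Ljung (1974, Theorem 5.1) proved such a result, assuming essentially a fourth moment bound on the innovations and a mean square bound on the gradient of the predictor. His proof joins a covering argument in the manner of Wald (1949) to the martingale convergence theorem and Kronecker's lemma.

In nonlinear regression, Jennrich (1969) showed that the sample correlation between noise and regression function vanishes uniformly in the parameter. He used a pointwise strong law, Schwarz's inequality and compactness. With a martingale strong law in the first step, this is the shortest earlier route known to us. Recent versions for scalar outputs appear in Freise-Gaffke-Schwabe (2019, Theorem 3.1) and Li (2026, Lemma 1). Wu (1981), Lai (1994), Skouras (2000) and Jacob (2010) allow weaker excitation, using finer strong laws. Ljung (1978, 1999) allows the true system to lie outside the model set, under stability assumptions.

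These arguments control the correlation at every sample size. The point of this report is that Ljung's theorem does not require this. The loss is monotone in the sample size, so the inequality that defines the estimate can be moved to a sparse set of sample sizes. Such sets go back to Rajchman (see Chung (1968), Section 5.1), and Etemadi (1981) combined them with monotonicity to prove the strong law. Here that device is applied to the minimization itself. The use of Schwarz's inequality and of cluster points follows Jennrich, and a countable dense parameter set already occurs in Ljung's proof.

Chapter 2 fixes the setting. Chapter 3 states the theorem and compares the proofs. Chapter 4 settles a point about the weighting matrices. The appendix holds the complete proof.

## 2. SYSTEMS, MODELS AND CRITERIA.

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Symmetric matrices are ordered as quadratic forms. For a sequence $a=(a_t)$, put

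$$\|a\|_N=\Big(\frac1N\sum_{t=1}^N|a_t|^2\Big)^{1/2}.$$

### 2.1. The System.

Let $\mathcal Y_t$ be the $\sigma$-algebra generated by the initial conditions and by the inputs and outputs up to time $t$. The output $y(t)\in\mathbb R^m$ satisfies

$$y(t)=\hat y(t|\mathcal S)+\varepsilon(t),\qquad E[\varepsilon(t)\mid\mathcal Y_{t-1}]=0, \tag{2.1}$$

where $\hat y(t|\mathcal S)$ is $\mathcal Y_{t-1}$-measurable. Nothing further is assumed about how the input is generated.

### 2.2. The Model Set.

Let $D_{\mathcal M}$ be a compact subset of a connected open set $D'\subset\mathbb R^p$. Each $\theta\in D'$ gives $\mathcal Y_{t-1}$-measurable predictions $\hat y(t|\theta)$, which are differentiable in $\theta$. The true system belongs to the model set: for some $\theta_0\in D_{\mathcal M}$,

$$\hat y(t|\theta_0)=\hat y(t|\mathcal S)\quad\text{for all }t. \tag{2.2}$$

With $(i)$ denoting the $i$th component, put

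$$z(t)=\sup_{\theta\in D'}\ \max_{1\le i\le m}\Big|\frac{\partial}{\partial\theta}\hat y^{(i)}(t|\theta)\Big|.$$

### 2.3. The Criteria.

Let $R(t)$ be a bounded sequence of positive definite weighting matrices. Define

$$e_t=R(t)^{1/2}\varepsilon(t),\qquad d_t(\theta)=R(t)^{1/2}[\hat y(t|\mathcal S)-\hat y(t|\theta)],\qquad \Lambda_t=E[e_te_t^T\mid\mathcal Y_{t-1}].$$

The weighted prediction error is $e_t+d_t(\theta)$, and the loss matrix is

$$Q_N(\theta)=\sum_{t=1}^N[e_t+d_t(\theta)][e_t+d_t(\theta)]^T. \tag{2.3}$$

This is Ljung's (2.15), with the weight placed so that the product is defined for vector outputs. Its trace is his weighted sum of squares.

The estimate $\theta(N)$ minimizes $h(Q_N(\theta)/N)$ over $D_{\mathcal M}$, where $h$ is a real function of symmetric matrices. We need only the following property.

**Property (H).** For every $\delta>0$ and every nonzero $P\ge0$ there is an $\eta>0$ such that

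$$h(A+P+Z)>h(A)$$

whenever $\delta I<A<\delta^{-1}I$ and $Z$ is symmetric with $|Z|<\eta$.

Ljung's condition (2.16b) demands this inequality with a margin proportional to $\operatorname{tr}P$. Hence all his criteria, including the determinant, have Property (H). His homogeneity condition (2.16a) makes $h(Q_N)$ and $h(Q_N/N)$ have the same minimizers, and is not otherwise needed.

## 3. CONSISTENCY FOR COMPACT MODEL SETS.

The limit set, which may depend on the realization, is

$$D_I=\Big\{\theta\in D_{\mathcal M}\ \Big|\ \liminf_{N\to\infty}\|d(\theta)\|_N=0\Big\}. \tag{3.1}$$

It is the set $\tilde D_I^{(2)}$ of Ljung (1974).

### 3.1. Main Result.

**Theorem 3.1** (Ljung (1974), Theorem 5.1). *In the setting of Chapter 2, suppose that w.p.1*

$$E[\,|\varepsilon(t)|^4\mid\mathcal Y_{t-1}]\le C\quad\text{for all }t, \tag{3.2}$$

$$\limsup_{N\to\infty}\|z\|_N<\infty. \tag{3.3}$$

*Suppose also that either*

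*a) $h$ is the trace, or*

*b) $h$ has Property (H), and $\Lambda_t\ge\delta I$ for some $\delta>0$ and all $t$.*

*Then the distance from $\theta(N)$ to $D_I$ tends to zero w.p.1.*

**Remark.** Ljung states the covariance bound in b) for $\varepsilon(t)$, and carries out his proof after normalizing to $R(t)=I$. The bound he uses is therefore the one on $\Lambda_t$. The two bounds are equivalent when $R(t)^{-1}$ is bounded. For unrestricted weights, the bound on $\varepsilon(t)$ alone does not give the conclusion, as Example 4.1 shows. Case a) needs no lower bound on weights or covariances.

To isolate the probabilistic part of the proof, put $\Gamma_n=\sum_{t\le n}\Lambda_t$ and expand (2.3):

$$Q_n(\theta)=\Gamma_n+\sum_{t=1}^n d_t(\theta)d_t(\theta)^T+nW_n(\theta), \tag{3.4}$$

$$W_n(\theta)=\frac1n\sum_{t=1}^n\big[e_te_t^T-\Lambda_t+e_td_t(\theta)^T+d_t(\theta)e_t^T\big]. \tag{3.5}$$

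**Lemma 3.1.** *Assume (3.2) and (3.3), and fix $\theta\in D'$. Then w.p.1 the sequence $\|d(\theta)\|_N$ is bounded, and $W_{k^3}(\theta)\to0$ as $k\to\infty$.*

Sections A.1 and A.2 prove the lemma and the theorem.

### 3.2. Comparison with Earlier Proofs.

The idea is most easily seen for the trace. Let $n\le N<n'$, where $n$ and $n'$ are consecutive cubes. Then

$$\operatorname{tr}Q_n(\theta(N))\le\operatorname{tr}Q_N(\theta(N))\le\operatorname{tr}Q_N(\theta_0)\le\operatorname{tr}Q_{n'}(\theta_0). \tag{3.6}$$

The sums at both ends stop at cubes. The lemma and Schwarz's inequality show that the left end is $\operatorname{tr}\Gamma_n+n\|d(\theta(N))\|_n^2+o(n)$ and the right end is $\operatorname{tr}\Gamma_n+o(n)$. Hence $\|d(\theta(N))\|_n\to0$.

Ljung's proof applies martingale convergence and Kronecker's lemma to a self-normalized cross term, and again to the squared innovations. It then bounds a six-term expansion on small balls, chooses their radii and extracts a finite cover. General criteria need a further rescaling argument. None of these steps occurs here.

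Jennrich's route, as written in Li (2026, proof of Lemma 1, Step 1), reduces the covering to a few lines. It rests on two almost sure limit theorems along all sample sizes, one for the cross term and one for the noise energy. If these are taken for granted, that route is as short as ours for the trace. The present proof is simpler in three respects.

- The strong law for the cross term is neither quoted nor proved. Between cubes that term is never estimated, so no maximal or upcrossing inequality is needed. The same applies to the estimate of fluctuations between subsequence points in proofs of Rajchman's type, such as that of Ljung (1999, Theorem 2B.1).
- The cross term and the noise energy are handled by the same variance calculation.
- The trace and the general criteria are handled together, by showing that one limit matrix is zero.

## 4. AN EXAMPLE.

The following example shows why the covariance bound in case b) must refer to the weighted innovations.

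**Example 4.1.** Let $m=2$ and $y(t)=\varepsilon(t)$, where all components at all times are independent and equal to $\pm1$ with equal probabilities. Take

$$\hat y(t|\theta)=(\theta,\theta)^T,\qquad D_{\mathcal M}=\{-1,0,1\},\qquad D'=\mathbb R,\qquad R(t)=\operatorname{diag}(1,16^{1-t}),$$

and $h=\det$. Then $\varepsilon(t)$ has covariance $I$, conditions (3.2) and (3.3) hold, and $D_I=\{0\}$. The off-diagonal entries of $Q_N(\theta)$ are bounded, so w.p.1

$$\frac1N\det Q_N(\theta)\to(1+\theta^2)\sum_{t=1}^\infty16^{1-t}\big(y^{(2)}(t)-\theta\big)^2 .$$

The limit is $16/15$ at $\theta=0$ and at most $8/15$ at $\theta=y^{(2)}(1)$. Hence $|\theta(N)|=1$ for all large $N$. □

## 5. CONCLUSIONS.

Ljung's theorem for general model structures follows from the orthogonality of martingale differences, the monotonicity of the loss, and compactness. The proof uses only that $\theta(N)$ scores at least as well as $\theta_0$, so exact minimization is unnecessary. Theorems 4.1 and 5.2 of his report have other hypotheses and other limit sets, and have not been considered here.

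## 6. REFERENCES.

Chung, K.L. (1968). A Course in Probability Theory. Harcourt, Brace & World.

Etemadi, N. (1981). An Elementary Proof of the Strong Law of Large Numbers. Z. Wahrscheinlichkeitstheorie verw. Gebiete, Vol. 55, pp. 119-122.

Freise, F., Gaffke, N., and Schwabe, R. (2019). Convergence of Least Squares Estimators in the Adaptive Wynn Algorithm for a Class of Nonlinear Regression Models. arXiv:1909.03763.

Jacob, C. (2010). Conditional Least Squares Estimation in Nonstationary Nonlinear Stochastic Regression Models. Ann. Statist., Vol. 38, pp. 566-597.

Jennrich, R.I. (1969). Asymptotic Properties of Non-Linear Least Squares Estimators. Ann. Math. Statist., Vol. 40, pp. 633-643.

Lai, T.L. (1994). Asymptotic Properties of Nonlinear Least Squares Estimates in Stochastic Regression Models. Ann. Statist., Vol. 22, pp. 1917-1930.

Li, H. (2026). Adaptive Control for General Nonlinear Stochastic Systems. arXiv:2610.35182.

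Ljung, L. (1974). On Consistency for Prediction Error Identification Methods. Report 7405, Division of Automatic Control, Lund Institute of Technology.

Ljung, L. (1978). Convergence Analysis of Parametric Identification Methods. IEEE Trans. Automatic Control, Vol. AC-23, pp. 770-783.

Ljung, L. (1999). System Identification: Theory for the User, 2nd ed. Prentice Hall.

Skouras, K. (2000). Strong Consistency in Nonlinear Stochastic Regression Models. Ann. Statist., Vol. 28, pp. 871-879.

Wald, A. (1949). Note on the Consistency of the Maximum Likelihood Estimate. Ann. Math. Statist., Vol. 20, pp. 595-601.

Wu, C.-F. (1981). Asymptotic Theory of Nonlinear Least Squares Estimation. Ann. Statist., Vol. 9, pp. 501-513.

## APPENDIX. PROOFS.

### A.1. Proof of Lemma 3.1.

*To be shown: for fixed $\theta\in D'$, w.p.1 $\|d(\theta)\|_N$ is bounded and $W_{k^3}(\theta)\to0$.*

Let $\kappa^2=m\sup_t|R(t)|$. If the segment from $\theta'$ to $\theta''$ lies in $D'$, the mean value theorem for each component of $\hat y$ gives

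$$|d_t(\theta')-d_t(\theta'')|\le\kappa\,z(t)\,|\theta'-\theta''|. \tag{A.1}$$

Since $D'$ is open and connected, a polygonal path in $D'$, of some length $\ell$, joins $\theta_0$ to $\theta$. As $d_t(\theta_0)=0$, we get $\|d(\theta)\|_N\le\kappa\ell\|z\|_N$. This is bounded w.p.1 by (3.3).

Write $d_t=d_t(\theta)$, let $x_t$ be the bracket in (3.5), and put $s_t=\sum_{j\le t}(1+|d_j|^2)$. For given $k$, let $\chi_t$ be the indicator of $\{s_t\le k^4\}$, and set

$$T_k=\sum_{t\le k^3}\chi_tx_t .$$

Both $\chi_t$ and $\chi_td_t$ are bounded and $\mathcal Y_{t-1}$-measurable. By (2.1) and (3.2), the $\chi_tx_t$ are therefore martingale differences with

$$E[\,|\chi_tx_t|^2\mid\mathcal Y_{t-1}]\le c\,\chi_t(1+|d_t|^2),$$

where $c$ depends only on $C$ and $\kappa$. They are orthogonal, so

$$E|T_k|^2\le c\,E\sum_{t\le k^3}\chi_t(1+|d_t|^2)\le c\,k^4 .$$

The last inequality holds because the sum stops before $s_t$ exceeds $k^4$.

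It follows that $E\sum_k|T_k/k^3|^2\le c\sum_kk^{-2}<\infty$, and hence $T_k/k^3\to0$ w.p.1. Finally, w.p.1 we have $s_{k^3}=O(k^3)$. For large $k$ all the indicators in $T_k$ then equal one, so that $T_k/k^3=W_{k^3}(\theta)$. □

### A.2. Proof of Theorem 3.1.

*To be shown: w.p.1 every cluster point of $\theta(N)$ lies in $D_I$.* This suffices, since $D_{\mathcal M}$ is compact.

Fix a realization for which the hypotheses hold, and for which the conclusions of Lemma 3.1 hold at $\theta_0$ and at all rational points of $D'$. This excludes only a null set, and the rest of the argument is deterministic. Given $N$, let $n$ and $n'$ be the consecutive cubes with $n\le N<n'$. Then $n'/n\to1$.

**Step 1. The loss at $\theta_0$.** The terms of (2.3) are positive semidefinite, so

$$Q_n(\theta_0)\le Q_N(\theta_0)\le Q_{n'}(\theta_0).$$

The $\Lambda_t$ are bounded by (3.2), so $\Gamma_{n'}-\Gamma_n=o(N)$. By (3.4) and the lemma, both outer matrices equal $\Gamma_n+o(N)$. Hence

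$$A_N:=Q_N(\theta_0)/N=\Gamma_n/N+o(1). \tag{A.2}$$

In particular, $\|e\|_N^2=\operatorname{tr}A_N$ is bounded.

**Step 2. The loss at $\theta(N)$.** Let $\theta^*$ be a cluster point, and restrict $N$ to a subsequence along which $\theta(N)\to\theta^*$. Let $U\subset D'$ be an open ball around $\theta^*$, and put $L=\kappa\sup_j\|z\|_j<\infty$. For all $\theta,q\in U$ and all $j$, (A.1), (3.5) and Schwarz's inequality give

$$\|d(\theta)-d(q)\|_j\le L|\theta-q|,\qquad |W_j(\theta)-W_j(q)|\le2L\|e\|_j\,|\theta-q|. \tag{A.3}$$

Take $\theta=\theta(N)$ and $q$ rational. The first inequality shows that $\|d(\theta(N))\|_N$ is bounded, and hence so is $Q_N(\theta(N))/N$. Since $W_n(q)\to0$, the second gives

$$\limsup|W_n(\theta(N))|\le2L\,|\theta^*-q|\,\sup_j\|e\|_j .$$

Letting $q\to\theta^*$, we obtain $W_n(\theta(N))\to0$. Now (3.4) and (A.2) yield

$$Q_N(\theta(N))/N=A_N+P_N+o(1), \tag{A.4}$$

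where

$$P_N=\frac1N\sum_{t=1}^n d_t(\theta(N))\,d_t(\theta(N))^T+\frac1N\big[Q_N(\theta(N))-Q_n(\theta(N))\big].$$

Both terms of $P_N$ are positive semidefinite.

**Step 3. Minimality.** By (A.4), $P_N$ is bounded. Pass to a further subsequence along which $P_N\to P\ge0$. Since $\theta(N)$ scores at least as well as $\theta_0$,

$$h\big(A_N+P+o(1)\big)\le h(A_N). \tag{A.5}$$

In case a), this gives $\operatorname{tr}P\le0$, so $P=0$. In case b), (A.2) and the bounds on $\Lambda_t$ give $\delta'I<A_N<I/\delta'$ for some $\delta'>0$ and all large $N$. Then (A.5) contradicts Property (H) unless $P=0$.

Thus $P_N\to0$ in both cases. By (A.3) and the definition of $P_N$,

$$\|d(\theta^*)\|_n\le\Big(\frac Nn\operatorname{tr}P_N\Big)^{1/2}+L\,|\theta(N)-\theta^*|\to0$$

along the subsequence. Since $n\to\infty$, this means that $\theta^*\in D_I$. □
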